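\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\aE}{\alpha_{\mathrm{edge}}}
\newcommand{\aH}{\alpha_{\mathrm{hist}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact mixing thresholds for distributed gradient-based optimization\\
with dependent aperiodic communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
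\maketitle

\begin{abstract}
In distributed stochastic gradient descent over an unreliable network, every
agent works with outdated copies of the other agents' variables. For step sizes
of order $n^{-1/p}$, $1\le p<2$, Redder, Ramaswamy and Karl proved almost sure
convergence when the network is stochastically strongly connected and each link
is $\alpha$-mixing with $\sum n^{p-1}\alpha(n)<\infty$. We determine the exact
condition on the mixing rate. If mixing is imposed on each link separately, it
is $\sum n^{p-2}\alpha(n)<\infty$. If each link mixes relative to the history of
the whole system, it is $\sum n^{p-2}(\log n)^{-p}\alpha(n)<\infty$ for $p>1$
and $\sum\alpha(n)/(n\log\log n)<\infty$ for $p=1$. For every rate that violates
the relevant condition we construct a divergent example with exact gradients and
bounded iterates. Between the two thresholds, convergence is not determined by
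the laws of the individual Age-of-Information processes. We also extend the
known moment bound for these processes to weaker dependence coefficients. For
moments of order less than one, pairwise covariances suffice.
\end{abstract}

\noindent\emph{Keywords:} distributed optimization; stochastic gradient descent;
time-varying networks; Age of Information; $\alpha$-mixing; stochastic dominance.

\section{Introduction}

Suppose that $D$ agents want to minimize
\begin{equation}\label{eq:problem}
F(x)=\E_\xi[f(x,\xi)],\qquad x=(x_1,\dots,x_D)\in\R^d,
\end{equation}
and that agent $i$ controls only the component $x_i$. Each agent takes
stochastic gradient descent (SGD) steps of size $a(n)$ in its own component. For
the other components it uses the latest values that have reached it over a
network. The age $\tau_{ij}(n)$ of the copy of $x_j$ held by agent $i$ at time
$n$ is called the Age of Information (AoI).

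When link failures are correlated in time, long outages occur. During an outage
the agents may all correct the same error, overshoot, and increase $F$.
Decreasing step sizes reduce the damage done by an outage of a given length, but
longer and longer outages appear as time goes on. \emph{We ask exactly how fast
the dependence in the network must decay for the iteration to converge almost
surely.}

\subsection{Network models in the literature}

The closest work is that of Redder, Ramaswamy and Karl \cite{RRK22}, who
introduced stochastically strongly connected (SSC) networks. Their main result
\cite[Theorem~2]{RRK22} states that if each link of an SSC network is
$\alpha$-mixing with $\sum n^{q-1}\alpha(n)<\infty$, then one random variable
with a finite $q$-th moment stochastically dominates all AoI variables. They
deduce almost sure convergence for $a(n)=O(n^{-1/p})$, $p\in[1,2)$, provided the
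iterates are bounded and
\begin{equation}\label{eq:old}
\sum_n n^{p-1}\alpha(n)<\infty .
\end{equation}
They study the AoI process of a mixing link further in \cite{RRK22b}. In
\cite{RRK23} they prove stability and convergence for drifts of Borkar--Meyn
type. There the dominating variable needs a moment of some order $q>0$ if $p=1$,
and of some order $q>p$ if $p>1$. For $p=1$ this relaxes \eqref{eq:old} to an
arbitrary polynomial mixing rate. The convergence proofs in \cite{RRK22,RRK23}
rest on the property
\begin{equation}\label{eq:vanish}
\sum_{m=n-\tau_{ij}(n)}^{n-1}a(m)\longrightarrow0\quad\text{almost surely}.
\end{equation}

Unbounded delays have also been studied for algorithms with a central server.
Zhou et al.\ \cite{Zhou} impose deterministic growth bounds on the delays, and
Zheng, Javidi and Touri \cite{ZJT} consider independent delays with bounded
second moments. Aghajan and Touri \cite{AT} treat consensus methods over
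dependent random networks. These works do not address thresholds for mixing
rates.

\subsection{Summary of contribution}

We distinguish two mixing coefficients. The coefficient $\aE$, used in
\cite{RRK22}, compares the future of a link with its own past. The coefficient
$\aH$ compares it with the past of the whole system. If the network is
independent of the gradient samples, $\aH$ is at most the usual mixing
coefficient of the sequence of graphs. Our main result,
Theorems~\ref{thm:main} and~\ref{thm:sharp}, is that each of the following
conditions is sufficient for almost sure convergence, and that no slower mixing
rate is.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
 & \text{mixing link by link} & \text{mixing relative to the history}\\\hline
1<p<2 & \displaystyle\sum_n n^{p-2}\aE(n)<\infty
      & \displaystyle\sum_n \frac{n^{p-2}}{(\log n)^p}\,\aH(n)<\infty\\
p=1   & \displaystyle\sum_n \frac{\aE(n)}{n}<\infty
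      & \displaystyle\sum_n \frac{\aH(n)}{n\log\log n}<\infty
\end{array}
\]
The first column gains a full power of $n$ over \eqref{eq:old}, and it remains
sufficient when $\aE$ is replaced by pairwise covariances. If $F$ is bounded
below with Lipschitz gradient and the noise has bounded variance, we do not
assume bounded iterates.

The second column needs a new argument, because \eqref{eq:vanish} can fail
there. Measure time by $t=\sum_{m<n}a(m)$. Along a descent trajectory the steps
are polynomially small in $t$ except at rare times, and they can grow at most
exponentially in $t$. Any harmful outage is therefore preceded, by a time of
order $\log t$, by a rare event that is visible in the history. Mixing prevents
outages from following such events. This explains the logarithmic factors.

We also strengthen \cite[Theorem~2]{RRK22} itself. Theorem~\ref{thm:aoi} gives
its conclusion for a general class of moments, including logarithmic ones, under
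a one-sided coefficient that involves a single future event. For moments of
order less than one it needs only pairwise covariances.

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the
algorithm. Section~\ref{sec:conv} proves convergence under an abstract condition
on the AoI. Section~\ref{sec:network} describes the network conditions,
Section~\ref{sec:main} states and proves the main results, and
Section~\ref{sec:conclusion} concludes.

\section{Notation, definitions and preliminaries}\label{sec:notation}

Superscripts denote time steps, and slot $n$ is the interval between steps $n-1$
and $n$. The letter $C$ denotes a finite constant that may change from line to
line. We write $u_n\asymp v_n$ if $u_n=O(v_n)$ and $v_n=O(u_n)$. A random
variable $\overline\tau$ \emph{stochastically dominates} $\tau$ if
$\P(\tau>m)\le\P(\overline\tau>m)$ for all $m$. For $\sigma$-algebras
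$\mathcal F,\mathcal G$ put
\[
\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,\,B\in\mathcal G}
|\P(A\cap B)-\P(A)\P(B)|.
\]

\begin{definition}
A \textbf{gauge of order $r>0$} is a continuous, non-decreasing, unbounded
function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and
$\Phi(\lambda x)\le\lambda^r\Phi(x)$ for all $\lambda\ge1$, $x\ge0$. For
non-increasing $g:\N_0\to[0,1]$ put
$\Sigma_\Phi(g)=\sum_{m\ge0}(\Phi(m+1)-\Phi(m))g(m)$.
\end{definition}

If $U$ has values in $\N_0\cup\{\infty\}$ and tail $\P(U>m)=g(m)$, then
\begin{equation}\label{eq:tail}
\Sigma_\Phi(g)=\E\Phi(U)=\int_0^\infty\P(U>x)\,d\Phi(x).
\end{equation}
For $x\ge0$ and $m\ge3$ define
\[
\Psi_p(x)=\begin{cases}x^{p-1},&1<p<2,\\ \log(1+\sqrt x),&p=1,\end{cases}
\qquad
w_p(m)=\begin{cases}m^{p-2}(\log m)^{-p},&1<p<2,\\
(m\log\log m)^{-1},&p=1.\end{cases}
\]
For $s\in(0,1]$, the power $\Psi_p^s$ is a gauge of order less than one. Its
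increment at $m$ is of exact order $m^{p-2}$ if $s=1$, and is $O(w_p(m))$ if
$s<1$.

\begin{definition}
A sequence of integers $(m_h)$ is a \textbf{$p$-scale} if, for some $c>0$, we
have $m_h\sim c\,2^{h/(p-1)}$ in the case $p>1$, and $\log m_h\sim c\,2^h$ in the
case $p=1$.
\end{definition}

Series are understood to start at an index from which their terms are defined.

\begin{lemma}\label{lem:cond}
Let $g:\N_0\to[0,1]$ be non-increasing, $(m_h)$ a $p$-scale and $s\in(0,1]$.
Then
\begin{align*}
\sum_h2^{sh}g(m_h)<\infty&\iff\Sigma_{\Psi_p^s}(g)<\infty,\\
\sum_h\frac{2^h}{h}\,g(hm_h)<\infty&\iff\sum_m w_p(m)g(m)<\infty.
\end{align*}
\end{lemma}

\begin{proof}
We have $\Psi_p(m_h)\sim c'2^h$ with $c'>0$, so
$\Psi_p^s(m_{h+1})-\Psi_p^s(m_h)\asymp2^{sh}$. The sum of $w_p$ over
$[hm_h,(h+1)m_{h+1})$ is of exact order $(hm_h)^{p-1}h^{-p}$ if $p>1$, and
$(\log m_h)/h$ if $p=1$. Both are of exact order $2^h/h$. In each case, bound
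$g$ on these intervals by its values at the two end points.
\end{proof}

We also use the discrete Gronwall inequality: if $c_k\ge0$ and
$W_K\le C+\sum_{k<K}c_kW_k$ for all $K\ge0$, then $W_K\le C\prod_{k<K}(1+c_k)$.

\section{Problem description}\label{sec:problem}

Let $\cV=\{1,\dots,D\}$ with $D\ge2$. At time $n$, agent $i$ holds the belief
vector
\[
\hat X_i^n=\bigl(x_1^{s_{i1}(n)},\dots,x_D^{s_{iD}(n)}\bigr),\qquad
s_{ij}(n)=n-\tau_{ij}(n).
\]
The time stamps $s_{ij}(n)\in\{0,\dots,n\}$ are non-decreasing in $n$, and
$s_{ii}(n)=n$.

\subsection{Algorithm}

We study \cite[Algorithm~1]{RRK22}, written as
\begin{equation}\label{eq:sgd}
x_i^{n+1}=x_i^n-a(n)\bigl(\nabla_{x_i}F(\hat X_i^n)+M_i^{n+1}\bigr),\qquad i\in\cV.
\end{equation}
The \emph{history} is a filtration $(\cH^n)$ to which the iterates, the time
stamps and the noise $M^n$ are adapted, and $\E[M^{n+1}\mid\cH^n]=0$. For
problem \eqref{eq:problem} one takes
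$M_i^{n+1}=\nabla_{x_i}f(\hat X_i^n,\xi^n)-\nabla_{x_i}F(\hat X_i^n)$, where the
sample $\xi^n$ is independent of $\cH^n$ and $\E\nabla_xf=\nabla F$.

\section{Asymptotic convergence of the algorithm}\label{sec:conv}

The first assumption is the step size condition of \cite{RRK22}. It does not
require monotonicity.

\begin{assumption}\label{as:step}
We have $a(n)>0$, $\sum_na(n)=\infty$ and $a(n)=O(n^{-1/p})$, where $p\in[1,2)$.
\end{assumption}

\begin{assumption}\label{as:obj}
$F$ is differentiable and at least one of the following holds.
\begin{enumerate}
\item[(i)] $F$ is bounded below, $\nabla F$ is Lipschitz, and
$\E[\norm{M^{n+1}}^2\mid\cH^n]\le\sigma^2$ for a constant $\sigma$.
\item[(ii)] $\nabla F$ is locally Lipschitz, $\sup_n\norm{x^n}<\infty$ a.s., and
$\E[\norm{M^{n+1}}^2\mid\cH^n]\le\sigma^2(\max_{m\le n}\norm{x^m})$ for a finite
non-decreasing function $\sigma^2$.
\end{enumerate}
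\end{assumption}

As is customary in stochastic approximation \cite{Borkar}, we use the
\emph{clock time} $t_n=\sum_{m<n}a(m)$. Put $N(t)=\min\{n:t_n\ge t\}$. Given a
width $\delta\in(0,1]$, let $n_k=N(k\delta)$, and call the period from $n_k$ to
$n_{k+1}$ \emph{block $k$}. For all large $k$,
\begin{equation}\label{eq:width}
\delta/2\le t_{n_{k+1}}-t_{n_k}\le2\delta .
\end{equation}
Block $k$ is \emph{stale} if $k<D$ or if $s_{ij}(n_k)<n_{k-D}$ for some $i,j$.
An \emph{alarm set} is a random set $\cA\subset\N$ with
$\{k\in\cA\}\in\cH^{n_{k+1}}$ for all $k$.

The next assumption replaces \eqref{eq:vanish}. It permits infinitely many stale
blocks, as long as they are rare and are not announced by sparse alarms.

\begin{assumption}\label{as:aoi}
The following hold for every width $\delta\in(0,1]$.
\begin{enumerate}
\item[(R)] For every $\eta>0$, $\sum_{k\ge1\text{ stale}}k^{-\eta}<\infty$ a.s.
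\item[(U)] Let $\cA$ be an alarm set and $c>0$. Almost surely on the event
$\{|\cA\cap[1,K]|=o(\sqrt K)\}$, for every sufficiently large stale $l$ there is
an integer $k\in[l-c\log l,l)$ with $\cA\cap[k-D,k]=\emptyset$.
\end{enumerate}
\end{assumption}

Both conditions hold trivially if only finitely many blocks are stale. To
analyse the blocks, define
\[
G_k=\norm{\nabla F(x^{n_k})},\quad
\Delta_k=\max_{n_k\le n\le n_{k+1}}\norm{x^n-x^{n_k}},\quad
\zeta_k=\max_{n_k\le n\le n_{k+1}}\Bigl\lVert\sum_{m=n_k}^{n-1}a(m)M^{m+1}\Bigr\rVert .
\]
Let $b(k)$ be the largest $l\le k$ with $n_l\le\min_{i,j}s_{ij}(n_k)$. It is
non-decreasing in $k$, and $b(k)\ge k-D$ if $k$ is not stale. Put
\[
S_k=\sum_{l=b(k)}^{k-1}\Delta_l,\qquad W_k=1+\sum_{l<k}\Delta_l^2,\qquad
\nu=\frac{2-p}8\in(0,\tfrac18].
\]

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{as:step} and~\ref{as:obj},
$\sum_kk^{2\nu}\zeta_k^2<\infty$ a.s.\ for every $\delta$.
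\end{lemma}

\begin{proof}
For $n\ge n_k$ we have $k\delta\le t_n\le Cn$. In case (i), Doob's inequality
therefore gives $\E\sum_kk^{2\nu}\zeta_k^2\le C\sum_nn^{2\nu}a(n)^2$. This is
finite since $2\nu<2/p-1$. In case (ii), apply the same argument to
$M^{n+1}\one\{\max_{m\le n}\norm{x^m}\le R\}$ for each $R\in\N$.
\end{proof}

From here on we fix a sample path, and constants may depend on it. Let $L$ be a
Lipschitz constant of $\nabla F$. In case (ii) we take it on a compact convex
set containing all iterates and belief vectors, where $F$ is also bounded below.
Choose $\delta\in\{1,\frac12,\frac13,\dots\}$ so small that
\begin{equation}\label{eq:rho}
\rho:=4LD\delta\le\frac1{32(D+1)}.
\end{equation}
There are only countably many candidates for $\delta$, so almost sure statements
that hold for each fixed width hold for the chosen one.

\begin{lemma}\label{lem:energy}
Put $R_k=\rho(S_k+\Delta_k)+\zeta_k$. For all large $k$,
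\begin{equation}\label{eq:GD}
\Delta_k\le2\delta G_k+R_k,\qquad\delta G_k\le2(\Delta_k+R_k).
\end{equation}
Moreover, for all $K$,
\begin{equation}\label{eq:energy}
W_K\le C+\sum_{k<K\text{ stale}}S_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
Every iterate with index in $[n_{b(k)},n_{k+1}]$ lies within $2(S_k+\Delta_k)$
of $x^{n_k}$. Thus $\norm{\hat X_i^n-x^{n_k}}\le2\sqrt D(S_k+\Delta_k)$ for
$n_k\le n<n_{k+1}$, and the vector $(\nabla_{x_i}F(\hat X_i^n))_{i\in\cV}$ lies
within $2LD(S_k+\Delta_k)$ of $\nabla F(x^{n_k})$. Summing \eqref{eq:sgd} and
using \eqref{eq:width} gives
\[
\norm{x^n-x^{n_k}+(t_n-t_{n_k})\nabla F(x^{n_k})}\le R_k,\qquad n_k\le n\le n_{k+1}.
\]
This proves \eqref{eq:GD}. With $F_k=F(x^{n_k})$ it also gives
\[
F_{k+1}-F_k\le-\frac\delta2G_k^2+G_kR_k+\frac L2\Delta_k^2
\le-\frac\delta4G_k^2+\frac{R_k^2}\delta+\frac L2\Delta_k^2 .
\]
Since $\Delta_k^2\le8\delta^2G_k^2+2R_k^2$ and $L\delta\le1/32$, we obtain
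$\delta(F_{k+1}-F_k)\le-\Delta_k^2/64+2R_k^2$. By \eqref{eq:rho},
\[
\Delta_k^2\le64\delta(F_k-F_{k+1})+256\zeta_k^2+\frac{(S_k+\Delta_k)^2}{4(D+1)^2}.
\]
Sum over the large $k<K$. The first two terms have sums bounded above, by the
lower bound on $F$ and Lemma~\ref{lem:noise}. If $k$ is not stale, then
$(S_k+\Delta_k)^2\le(D+1)\sum_{l=k-D}^k\Delta_l^2$, so these $k$ contribute at
most $W_K/4$ to the sum of the last term. If $k$ is stale, the last term is at
most $(S_k^2+\Delta_k^2)/4$. Hence
$W_K\le C+W_K/2+\frac14\sum_{k<K\text{ stale}}S_k^2$, which implies
\eqref{eq:energy}.
\end{proof}

The next lemma bounds the growth after a block that is not stale, whatever the
network does afterwards.

\begin{lemma}\label{lem:growth}
If $k$ is large and not stale, then for all $l>k$,
\[
S_l\le e^{3(l-k)}\Bigl(\sup_{m\ge k}\zeta_m+\sum_{m=k-D}^k\Delta_m\Bigr).
\]
\end{lemma}

\begin{proof}
For $l\ge k$ put $Q_l=\sup_{m\ge k}\zeta_m+\sum_{m=k-D}^l\Delta_m$. As
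$b(k)\ge k-D$, we have $R_k\le Q_k$, and so $\delta G_k\le4Q_k$ by
\eqref{eq:GD}. For $l>k$ we have $b(l)\ge k-D$, whence $S_l\le Q_{l-1}$ and
$R_l\le Q_{l-1}+\rho\Delta_l$. Also $G_l\le G_k+LQ_{l-1}$. Now \eqref{eq:GD}
yields $(1-\rho)\Delta_l\le(9+2L\delta)Q_{l-1}$. Therefore
$Q_l\le11Q_{l-1}\le e^3Q_{l-1}$.
\end{proof}

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{as:step}--\ref{as:aoi}, almost surely
\begin{equation}\label{eq:conv}
\nabla F(x^n)\to0,\qquad\sum_na(n)\norm{\nabla F(x^n)}^2<\infty,\qquad
F(x^n)\text{ has a finite limit}.
\end{equation}
In particular, if the iterates are bounded, they converge to the set of
stationary points of $F$.
\end{theorem}

\begin{proof}
\emph{Step 1 (A crude bound).} By (R), the number of stale blocks below $K$ is
$O(K^{1/8})$. The Cauchy--Schwarz inequality gives $S_k^2\le kW_k$. Hence
\eqref{eq:energy} and Gronwall's inequality show that
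$\log W_K=O(K^{1/8}\log K)$.

\emph{Step 2 (Sparse alarms).} For each fixed width,
\[
\cA=\{k\ge1:\ k\text{ is stale or }\Delta_k^2>k^{-1/4}W_k\}
\]
is an alarm set. An alarm $k\le K$ of the second kind satisfies
$W_{k+1}\ge(1+K^{-1/4})W_k$. By Step~1 there are $O(K^{3/8}\log K)$ of them.
Thus $|\cA\cap[1,K]|=o(\sqrt K)$.

\emph{Step 3 (Stale blocks are harmless).} Apply (U) with $c=\nu/6$. For each
large stale $l$ we obtain $k\in[l-c\log l,l)$ with no alarm in $[k-D,k]$. So $k$
is not stale, and $\Delta_m\le m^{-1/8}W_l^{1/2}$ for $k-D\le m\le k$. By
Lemma~\ref{lem:noise}, $\sup_{m\ge k}\zeta_m\le Ck^{-\nu}$.
Lemma~\ref{lem:growth} now gives
\[
S_l\le Cl^{3c-\nu}W_l^{1/2},\qquad\text{and hence}\qquad S_l^2\le Cl^{-\nu}W_l .
\]
Insert this in \eqref{eq:energy}. Gronwall's inequality and (R) show that
$\sup_KW_K<\infty$, and then that $\sum_{l\text{ stale}}S_l^2<\infty$.

\emph{Step 4 (Conclusion).} We have shown $\sum\Delta_k^2<\infty$. For $k$ not
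stale, $S_k\le\sum_{l=k-D}^{k-1}\Delta_l$. Hence $\sum S_k^2$ and $\sum R_k^2$
are finite, and so is $\sum G_k^2$ by \eqref{eq:GD}. On block $k$ we have
$\norm{\nabla F(x^n)}\le G_k+L\Delta_k$ and
$|F(x^n)-F_k|\le G_k\Delta_k+L\Delta_k^2/2$. The first bound is square summable
and the second is summable. Together with \eqref{eq:width}, this proves
\eqref{eq:conv}.
\end{proof}

\section{Network conditions for distributed optimization}\label{sec:network}

\subsection{Network model}

We use the model of \cite{RRK22}. The network is a sequence of random directed
graphs $(\cV,\cE^n)$, $n\ge1$, adapted to the history. If $(k,i)\in\cE^n$, then
agent $i$ receives the belief vector of agent $k$ in slot $n$ and keeps the
newer copy of each component. Formally, $s_{ij}(n)=n$ if $j=i$ or
$(j,i)\in\cE^n$, and otherwise
\[
s_{ij}(n)=\max\{s_{kj}(n-1):k=i\text{ or }(k,i)\in\cE^n\}.
\]
Induction along a path gives the following property.
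\begin{enumerate}
\item[(P)] If the successive edges of a directed path from $j$ to $i$ are
present in slots $l_1<\dots<l_r\le n$, then $s_{ij}(n)\ge l_1$.
\end{enumerate}

\subsection{Stochastic strong connectedness}

\begin{assumption}[$(\varepsilon,\kappa)$-SSC, \cite{RRK22}]\label{as:ssc}
There are $\varepsilon\in(0,1)$, $\kappa\in\N_0$ and a strongly connected graph
$(\cV,\cE)$ such that the indicators
$Y_e^n=\one\{e\in\cE^n\cup\dots\cup\cE^{n+\kappa}\}$ satisfy
$\P(Y_e^n=1)\ge\varepsilon$ for all $e\in\cE$ and $n\ge1$.
\end{assumption}

We measure outages by $T(0)=1$ and
\[
T(m)=\max_{e\in\cE}\,\sup_{l\ge0}\,\P(Y_e^{l+1}=\dots=Y_e^{l+m}=0),\qquad m\ge1.
\]

\subsection{Network dependency decay}

For $g\ge1$ define
\begin{align*}
\gamma(g)&=\sup\ \Cov(Y_e^l,Y_e^n)^+,\\
\theta(g)&=\sup\ \Cov\bigl(\one\{Y_e^k=\dots=Y_e^l=0\},\one\{Y_e^n=0\}\bigr)^+,\\
\aE(g)&=\sup\ \alpha\bigl(\sigma(Y_e^m:m\le l),\sigma(Y_e^m:m\ge l+g)\bigr),\\
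\aH(g)&=\sup\ \alpha\bigl(\cH^l,\sigma(Y_e^m:m\ge l+g)\bigr).
\end{align*}
The suprema run over $e\in\cE$, $1\le k\le l$ and $n\ge l+g$. At $g=0$ we set
all four coefficients equal to $1$. They are non-increasing, and
\begin{equation}\label{eq:order}
\gamma(g)\le\theta(g)\le\aE(g),\qquad\aE(g+\kappa)\le\aH(g).
\end{equation}

\subsection{Comparison to assumptions in the literature}

In \cite{RRK22} the mixing condition is placed on indicators like $Y_e^n$, but
their window may differ from the one in the SSC condition. Enlarging $\kappa$ to
the largest of these windows preserves Assumption~\ref{as:ssc} and changes the
lag by at most a constant. Such a shift affects none of our series conditions.
So $\aE$ covers the setting of \cite{RRK22}.

Suppose that the history is generated by $x^0$, the samples and the network, and
that the network is independent of the other two. Conditioning on $x^0$ and the
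samples shows that $\aH$ is at most the $\alpha$-mixing coefficient of
$(\cE^n)$. If, in addition, different links are independent, we can condition on
the other links as well. Then $\aH$ is at most the largest mixing coefficient of
a single link process $(\one\{e\in\cE^n\})_n$.

\section{Stochastic dominance of AoI and the exact mixing thresholds}\label{sec:main}

Our first result concerns the AoI alone.

\begin{theorem}\label{thm:aoi}
Let Assumption~\ref{as:ssc} hold and let $\Phi$ be a gauge of order $r$. Suppose
that $\Sigma_\Phi(\theta)<\infty$, or that $r<1$ and
$\Sigma_\Phi(\gamma)<\infty$. Then $\Sigma_\Phi(T)<\infty$, and all
$\tau_{ij}(n)$ are stochastically dominated by one $\N_0$-valued random variable
$\overline\tau$ with $\E\Phi(\overline\tau)<\infty$.
\end{theorem}

Taking $\Phi(x)=x^q$ and using $\theta\le\aE$ recovers the moment bound of
\cite[Theorem~2]{RRK22}. The next two theorems are the main result of the paper.

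\begin{theorem}[Sufficiency]\label{thm:main}
Let Assumptions~\ref{as:step}, \ref{as:obj} and~\ref{as:ssc} hold. Then
\eqref{eq:conv} holds almost surely under either of the following conditions:
\begin{enumerate}
\item[(a)] $\sum_m m^{p-2}\gamma(m)<\infty$, which holds in particular if
$\sum_m m^{p-2}\aE(m)<\infty$;
\item[(b)] $\sum_m w_p(m)\aH(m)<\infty$.
\end{enumerate}
Under \textup{(a)}, property \eqref{eq:vanish} holds as well.
\end{theorem}

\begin{theorem}[Necessity]\label{thm:sharp}
Let $0<a(n)\asymp n^{-1/p}$ with $p\in[1,2)$, and let
$\overline\alpha:\N\to[0,\frac14]$ be non-increasing.
\begin{enumerate}
\item[(a)] If $\sum_m m^{p-2}\overline\alpha(m)=\infty$, there is an instance
with $\aE\le\overline\alpha$ on $\N$ in which
$\limsup_n\norm{\nabla F(x^n)}>0$ with probability at least $1/2$.
\item[(b)] If $\sum_m w_p(m)\overline\alpha(m)=\infty$, there is an instance
with $\aH\le\overline\alpha$ on $\N$ and convex $F$ in which
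$\limsup_n\norm{\nabla F(x^n)}>0$ almost surely.
\end{enumerate}
Each instance has five agents with scalar variables, exact gradients and a
$(\frac34,0)$-SSC network, and it satisfies both \textup{(i)} and \textup{(ii)}
of Assumption~\ref{as:obj}.
\end{theorem}

\begin{remark}
The analysis in \cite{RRK22} also allows a persistent additive error in the
gradients. It uses the network only through \eqref{eq:vanish}, so condition (a)
can replace \eqref{eq:old} there too. We make no such claim for condition (b).
\end{remark}

\subsection{Proof of Theorem~\ref{thm:aoi}}

\emph{Step 1 (The coefficient $\theta$).} For all integers $m,g\ge0$,
\[
T(m+g)\le(1-\varepsilon)T(m)+\theta(g).
\]
For $m,g\ge1$ this follows by keeping only the first $m$ zeros and the last zero
of a run. The other cases are immediate. Recursions of this type appear in
\cite[Lemma~4]{RRK22} and \cite{Pan}; we use this one with a lag proportional to
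$m$ and integrate it.

Let $U$ and $V$ have tails $T$ and $\theta$. Choose $\omega\in(0,1)$ with
$(1+\omega)^{-r}\ge1-\varepsilon/2$. Since
$\lfloor(1+\omega)x\rfloor\ge\lfloor x\rfloor+\lfloor\omega x\rfloor$,
\[
\P\bigl(U/(1+\omega)>x\bigr)\le(1-\varepsilon)\P(U>x)+\P(V/\omega>x),\qquad x\ge0.
\]
The truncation $\Phi_R=\min(\Phi,R)$ also satisfies
$\Phi_R(\lambda x)\le\lambda^r\Phi_R(x)$ for $\lambda\ge1$. Integration against
$d\Phi_R$ gives
\[
(1+\omega)^{-r}\E\Phi_R(U)\le(1-\varepsilon)\E\Phi_R(U)+\omega^{-r}\E\Phi_R(V).
\]
Rearrange and let $R\to\infty$. By \eqref{eq:tail},
$\Sigma_\Phi(T)\le2\varepsilon^{-1}\omega^{-r}\Sigma_\Phi(\theta)$.

\emph{Step 2 (The coefficient $\gamma$).} Let $r<1$, and now let $V\ge1$ have
tail $\gamma$. It is finite because $\E\Phi(V)<\infty$. A sum of $m$ consecutive
$Y_e^n$ has mean at least $\varepsilon m$ and variance at most
$2m\sum_{g<m}\gamma(g)=2m\E\min(V,m)$. Chebyshev's inequality gives
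$T(m)\le2\varepsilon^{-2}\E\min(V/m,1)$. For an integer $v\ge1$, splitting at
the points $2^hv$ gives
\[
\sum_{m\ge1}(\Phi(m+1)-\Phi(m))\min(v/m,1)
\le\Phi(v)+\sum_{h\ge0}2^{-h}\Phi(2^{h+1}v)\le C\Phi(v),
\]
where the last step uses $r<1$. Hence
$\Sigma_\Phi(T)\le\Phi(1)+C\Sigma_\Phi(\gamma)$.

\emph{Step 3 (From links to AoI).} We claim that
$\P(\tau_{ij}(n)>D(m+\kappa))\le DT(m)$. We may assume $i\ne j$, $m\ge1$ and
$n>D(m+\kappa)$. Split the last $D(m+\kappa)$ slots up to $n$ into $D$ intervals
of equal length, and fix a path from $j$ to $i$ in $\cE$ with fewer than $D$
edges. The $h$-th edge is absent throughout the $h$-th interval with probability
at most $T(m)$. The claim follows from (P) and a union bound.

Let $\overline U\ge1$ have tail $\min(1,DT(m))$. By the claim,
$\overline\tau=D(\overline U+\kappa)$ dominates every $\tau_{ij}(n)$. Finally,
$\E\Phi(\overline\tau)\le D^{r+1}(1+\kappa)^r\Sigma_\Phi(T)<\infty$. \qed

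\subsection{Proof of Theorem~\ref{thm:main}}

By Theorem~\ref{thm:conv}, it suffices to verify Assumption~\ref{as:aoi}. Fix a
width $\delta$.

\emph{Step 1 (Broken blocks).} Say that $e\in\cE$ \emph{breaks} block $k$ if $e$
is absent in all slots $n_k<n\le n_{k+1}$. By (P), if $l\ge D$ is stale, then
one of the blocks $l-D,\dots,l-1$ is broken.

Let $p>1$. Then $k\delta\le t_{n_k}\le Cn_k^{1-1/p}$, and so
$a(n)\le Ck^{-1/(p-1)}$ for $n\ge n_k$. If $p=1$, then $k\delta\le C\log n_k$
for large $k$, and so $a(n)\le Ce^{-k/C}$ for $n\ge n_k$. In both cases
\eqref{eq:width} provides a $p$-scale $(\mu_h)$ such that, for large $h$,
\begin{equation}\label{eq:length}
n_{k+1}-n_k\ge\mu_h+\kappa\qquad\text{for all }k\ge2^{h-1}.
\end{equation}
For these $k$, the event that $e$ breaks block $k$ belongs to
$\sigma(Y_e^n:n>n_k)$ and has probability at most $T(\mu_h)$.

\emph{Step 2 (Condition (a)).} Theorem~\ref{thm:aoi} with $\Phi=\Psi_p$ and
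Lemma~\ref{lem:cond} give $\sum_h2^hT(\mu_h)<\infty$. By the Borel--Cantelli
lemma, only finitely many blocks are broken, and hence only finitely many are
stale. This proves Assumption~\ref{as:aoi}. It also shows that the upper limit
of the sum in \eqref{eq:vanish} is at most $(D+1)\delta$. As $\delta$ is
arbitrary, \eqref{eq:vanish} follows.

\emph{Step 3 (Condition (b) implies (R)).} For $s\in(0,1)$, condition (b) and
\eqref{eq:order} give $\Sigma_{\Psi_p^s}(\gamma)<\infty$. By
Theorem~\ref{thm:aoi} and Lemma~\ref{lem:cond},
\begin{equation}\label{eq:Tsum}
\sum_h2^{sh}T(\mu_h)<\infty\qquad\text{for every }s<1.
\end{equation}
So $\sum_{k\ge1\text{ broken}}k^{-\eta}$ has finite mean for every $\eta>0$. By
Step~1, (R) follows.

\emph{Step 4 (Condition (b) implies (U)).} Fix an alarm set $\cA$ and $c>0$. Let
$h$ be large and put $\ell=\lfloor ch/8\rfloor>D$. Cover $[2^h,2^{h+1})$ by the
windows $[u,u+\ell)$, where $u<2^{h+1}$ runs through
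$2^h,2^h+\ell,2^h+2\ell,\dots$. There are $O(2^h/h)$ windows. Put
$k_u=u-\ell-1$ and
\begin{align*}
A_u&=\bigl\{\cA\cap[k_u-D,k_u]\ne\emptyset,\ |\cA\cap[1,k_u]|\le2^{h/2}\bigr\},\\
B_{u,e}&=\{e\text{ breaks some block in }[u,u+\ell)\}.
\end{align*}
The intervals $[k_u-D,k_u]$ are disjoint. By considering the largest $u$ for
which $A_u$ occurs, we see that $\sum_u\one_{A_u}\le2^{h/2}$ on every sample
path.

We have $A_u\in\cH^{n_{u-\ell}}$ and $B_{u,e}\in\sigma(Y_e^n:n>n_u)$. By
\eqref{eq:length}, $n_u-n_{u-\ell}\ge\ell\mu_h\ge hm_h$, where
$m_h=\lfloor c\mu_h/16\rfloor$ is again a $p$-scale. Therefore
\[
\P(A_u\cap B_{u,e})\le\P(A_u)\,\ell\,T(\mu_h)+\aH(hm_h),
\]
and summing gives
\[
\sum_{e\in\cE}\sum_u\P(A_u\cap B_{u,e})
\le Ch2^{h/2}T(\mu_h)+C\frac{2^h}h\aH(hm_h).
\]
The first term is summable in $h$ by \eqref{eq:Tsum}. The second is summable by
(b) and Lemma~\ref{lem:cond}. Hence, almost surely, none of the events
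$A_u\cap B_{u,e}$ occurs for large $h$.

Take such a sample path with $|\cA\cap[1,K]|=o(\sqrt K)$, and let $l$ be large
and stale. Some block in $[l-D,l-1]$ is broken. It lies in a dyadic range
$[2^h,2^{h+1})$ and in one of the corresponding windows $[u,u+\ell)$. So $A_u$
does not occur. The cardinality condition in $A_u$ holds for large $h$, and thus
$\cA\cap[k_u-D,k_u]=\emptyset$. Since $0<l-k_u\le2\ell+D+1\le c\log l$, this
proves (U). \qed

\subsection{A construction to establish divergence}

Both examples rest on the classical fact that simultaneous coordinate
minimization can overshoot; see \cite{BT89} for background on Jacobi iterations.
We add two slowly converging variables. They keep supplying a polynomially small
error that outages can amplify.

Multiplying $a$ by a constant and dividing $F$ by the same constant leaves the
iterates unchanged. We may therefore assume $a(n)\le10^{-4}$.

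\paragraph{The objective.}
Name the five agents and their variables $x_1,x_2,x_3,y_1,y_2$. Let
$\chi(y)=y^4/4$ for $|y|\le1$ and $\chi(y)=|y|-3/4$ otherwise. Put
\[
u=x_1+x_2+x_3+2\chi(y_1)-\chi(y_2),\qquad
F=-\int_0^u\psi(v)\,dv+1000\bigl(\chi(y_1)+\chi(y_2)\bigr).
\]
In parts (a) and (b) of Theorem~\ref{thm:sharp}, respectively, $\psi$ is
\[
\psi_{\mathrm a}(v)=\begin{cases}\min(|v|,1),&v\le1,\\ \max(2-v,-1),&v\ge1,\end{cases}
\qquad\psi_{\mathrm b}(v)=\max(-1,\min(1,-v)).
\]
Both functions are $1$-Lipschitz and bounded by $1$ in absolute value. They
agree on $(-\infty,0]$ and equal $-\operatorname{sign}v$ for $|v|\ge3$. Since
$\chi'$ is bounded and Lipschitz, $\nabla F$ is Lipschitz. Also, $F$ is bounded
below. For $\psi=\psi_{\mathrm b}$, the objective is a convex function of
$(x_1+x_2+x_3,\chi(y_1),\chi(y_2))$ that is non-decreasing in its last two
arguments. Hence it is convex. In both cases $\norm{\nabla F}\ge|\psi(u)|$. We
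take $M^n=0$, $y_1^0=y_2^0=1$ and $x_1^0=x_2^0=x_3^0$.

\paragraph{The networks.}
In each slot, an agent either \emph{broadcasts}, meaning that all its outgoing
edges are present, or has no outgoing edge. All other agents then hold the value
from its last broadcast. To \emph{mute} an agent on a clock interval $(t,t')$
means that it does not broadcast in the slots $N(t)<n<N(t')$. Agents broadcast
unless they are muted, and the history is generated by the network. We write
$u(t)=u^{N(t)}$. The \emph{view} of an agent is the value of $u$ at its belief
vector.

The three $x$-agents will always be muted together, and each will broadcast at
least once in every $31$ units of clock time. Then $x_1^n=x_2^n=x_3^n$. Since
$|\psi|\le1$, their common view differs from $3x_1^n$ by at most $63$. When
$|x_1^n|\ge22$, the next step therefore decreases $|x_1^n|$. Thus
$|x_1^n|\le\max(|x_1^0|,23)$ on every sample path. By the next lemma, the
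$y$-variables are bounded too.

\begin{lemma}\label{lem:seed}
Put $\beta_j^n=\chi(y_j^n)-\chi(y_j^{n+1})$, $\beta^n=2\beta_1^n-\beta_2^n$ and
$B(t)=1000\,(2000t)^{-3}$. Then $0<y_j^n\le1$. There is a constant $t_*$,
independent of the network and of $x_1^0$, such that
\[
0.99\le\frac{\beta_j^n}{a(n)B(t)}\le1.01,\qquad
0.97\le\frac{\beta^n}{a(n)B(t)}\le1.03
\]
whenever $t\ge t_*$ and $|t_n-t|\le100\log t$.
\end{lemma}

\begin{proof}
Whatever the views are, $y_j^{n+1}=y_j^n(1-a(n)\lambda_j^n(y_j^n)^2)$ with
$\lambda_j^n\in[998,1002]$. So $y_j^n$ decreases within $(0,1]$, and
$(y_j^{n+1})^{-2}-(y_j^n)^{-2}=2a(n)\lambda_j^n+O(a(n)^2)$. Summation gives
$1996t_n-C\le(y_j^n)^{-2}\le2004t_n+C$. Moreover,
$\beta_j^n=a(n)\lambda_j^n(y_j^n)^6(1+O(a(n)))$. The first claim follows since
$0.998/1.002^3>0.99$, $1.002/0.998^3<1.01$ and $t_n/t\to1$. The second follows
from the first.
\end{proof}

When all agents broadcast in slot $n$, we have
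\begin{equation}\label{eq:sync}
u^{n+1}=u^n+3a(n)\psi(u^n)-\beta^n .
\end{equation}
By Lemma~\ref{lem:seed}, $\beta^n\ge0$ from a deterministic index $n_*$ on.
From then on, \eqref{eq:sync} leaves $(-\infty,0]$ invariant.

\begin{lemma}\label{lem:calm}
Let $t$ be large, and suppose that all agents broadcast in the slots from
$N(t-2\log t)$ to $N(t)$. If $\psi=\psi_{\mathrm b}$, or if $u(t-2\log t)\le0$,
then $|u(t)|\le B(t)$.
\end{lemma}

\begin{proof}
In both cases \eqref{eq:sync} holds with $\psi_{\mathrm b}$. Write $B=B(t)$.
While $|u^n|>1$, it decreases by at least $2a(n)$ per step. As $|u^n|$ has a
deterministic bound, it drops to at most $1$ within bounded clock time.
Afterwards $|u^{n+1}|-B/2\le(1-3a(n))(|u^n|-B/2)$. Hence
$|u(t)|\le B/2+O(t^{-6})\le B$.
\end{proof}

The following lemma controls the mixing coefficients of our networks.

\begin{lemma}\label{lem:windows}
Let $I_1<I_2<\cdots$ be disjoint finite intervals of slots. Let $Z_k$ be
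independent Bernoulli variables with means $q_k\le\overline\alpha(|I_k|)$.
Consider a process that is a function of $Z_k$ on $I_k$ and is deterministic
elsewhere. Its $\alpha$-mixing coefficient at lag $g\ge1$ is at most
$\overline\alpha(g)$.
\end{lemma}

\begin{proof}
Let the event $A$ be determined by the slots up to $l$, and $A'$ by those from
$l+g$ on. They are independent unless some $I_k$ contains both $l$ and $l+g$. In
that case they are independent given $Z_k$. So their covariance equals
$\Cov(\P(A\mid Z_k),\P(A'\mid Z_k))$, whose absolute value is at most
$q_k\le\overline\alpha(g)$.
\end{proof}

Finally, we need the number of slots in a clock interval. The lower bound on
$a(n)$ shows that $t_n=O(2^h)$ implies $1/a(n)=O(2^{h/(p-1)})$ if $p>1$, and
$1/a(n)\le\exp(O(2^h))$ if $p=1$. Hence we have the following.
\begin{enumerate}
\item[(L)] For every constant $C_1$ there is a $p$-scale $(m_h)$ such that, for
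all $\Lambda\ge1$, every clock interval in $[0,C_12^h]$ of length at most
$C_1\Lambda$ comprises at most $\Lambda m_h$ slots.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:sharp}}

In both examples every edge is present in every slot with probability at least
$3/4$. So the networks are $(\frac34,0)$-SSC, with $\cE$ the complete graph.

\begin{proof}[Proof of part \textup{(b)}]
Take $x_1^0=0$, a large $r_1$, and $r_{k+1}=r_k+100\log r_k$. Let $Z_k$ be
independent Bernoulli variables. If $Z_k=1$, mute all agents on each of the
intervals
\[
(r_k+10j,\ r_k+10(j+1)),\qquad0\le j<J_k:=\lceil8\log r_k\rceil .
\]
By (L) there is a $p$-scale such that, for $r_k\in[2^h,2^{h+1})$, the interval
$[r_k,r_k+10J_k]$ comprises at most $hm_h$ slots. For these $k$ put
$q_k=\P(Z_k=1)=\overline\alpha(hm_h)$. Lemma~\ref{lem:windows}, applied to
$(\cE^n)$, gives $\aH\le\overline\alpha$. The number of $r_k$ in $[2^h,2^{h+1})$
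is of exact order $2^h/h$. So $\sum q_k=\infty$ by Lemma~\ref{lem:cond}, and
almost surely $Z_k=1$ infinitely often.

Fix a large $k$ with $Z_k=1$, and write $B=B(r_k)$ and $u_j=u(r_k+10j)$.
Lemma~\ref{lem:calm} applies at $t=r_k$, so $|u_0|\le B$. Suppose that
$|u_j|\le1$ for all $j\le J_k$. During the $j$-th interval an $x$-agent sees only
its own variable change. Its view is multiplied by
$\pi_j=\prod(1-a(n))\in[0,e^{-9}]$, the product running over the steps of that
interval. Each $x_i$ thus moves by $(\pi_j-1)u_j$. By Lemma~\ref{lem:seed},
\[
u_{j+1}=-(2-3\pi_j)u_j-b_j,\qquad9.6B\le b_j\le10.4B .
\]
For $z_j=u_j+10B/3$ this gives $|z_{j+1}|\ge1.99|z_j|-B/2$. Since $|z_0|\ge2B$,
induction yields $|z_j|\ge2B(3/2)^j$. But $8\log(3/2)>3$, so
$B(3/2)^{J_k}\to\infty$. For large $k$ this contradicts $|u_{J_k}|\le1$.
Therefore $|u^n|>1$ infinitely often, and $\norm{\nabla F}\ge1$ at those times.
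\end{proof}

In part (a) the outages have bounded clock length. A first outage starts a slow
growth of the gradient. A second one, on different links, is timed to occur when
the gradient is large. No single link reveals the correlation between the two.

\begin{proof}[Proof of part \textup{(a)}]
\emph{Step 1 (The network).} Take $x_1^0=-t_{n_*}-1$, so that $u^{n_*}\le0$. For
$k\ge k_0$, with $k_0$ large, put
\[
r_k=100k,\qquad r_k'=r_k+3+\tfrac13\bigl(\log(1/B(r_k))-11\bigr)=r_k+\log k+O(1).
\]
Let $Z_k$ be independent Bernoulli variables. If $Z_k=1$, mute $y_1$ on
$(r_k,r_k+3)$, and mute the three $x$-agents on $(r_k',r_k'+30)$ and on
$(r_k'+30,r_k'+60)$.

The intervals $[r_k,r_k+3]$ are pairwise disjoint, and so are the intervals
$[r_k',r_k'+60]$. By (L) there is a $p$-scale such that, for
$2^h\le k<2^{h+1}$, each of them comprises at most $m_h$ slots. For these $k$
put $q_k=\P(Z_k=1)=\min(\overline\alpha(m_h),2^{-h})$. Every edge is affected by
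at most one of the two families of intervals. Lemma~\ref{lem:windows}, applied
to each edge, gives $\aE\le\overline\alpha$.

By Lemma~\ref{lem:cond}, $\sum_h2^h\overline\alpha(m_h)=\infty$. Hence
$\sum_h\min(2^h\overline\alpha(m_h),1)=\infty$, that is, $\sum q_k=\infty$. So
$Z_k=1$ infinitely often, almost surely. On the other hand $q_k\le2/k$. The
probability that $Z_k=Z_{k'}=1$ for some $k<k'\le k+\log k$ is thus at most
$\sum_{k\ge k_0}4k^{-2}\log k\le1/2$. We work on the event that there is no such
pair. Then consecutive indices $k<k'$ with $Z_k=Z_{k'}=1$ satisfy
\begin{equation}\label{eq:sep}
r_k'+60\le r_{k'}-2\log r_{k'} .
\end{equation}

Fix $k$ with $Z_k=1$, write $r=r_k$, $r'=r_k'$ and $B=B(r)$, and assume that
$u(r)\in[-B,0]$. We show that $u(r'+60)\le-1$. All $o(1)$ terms below refer to
$k\to\infty$ and are uniform over sample paths. They can be made small by the
choice of $k_0$.

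\emph{Step 2 (The first outage makes $u$ positive).} While $y_1$ is muted, the
common view of the $x$-agents starts at $u(r)$ and obeys
\[
v^{n+1}=v^n+3a(n)\psi_{\mathrm a}(v^n)+\beta_2^n .
\]
The value at the end of an outage is understood before the new broadcast
arrives. The quantity $|v^n|+B/2$ grows by a factor of at most $1+3a(n)$ per
step. So $|v^n|\le e^{10}B<1$ throughout, and $\psi_{\mathrm a}(v^n)=|v^n|$. By
Lemma~\ref{lem:seed}, the view is at least $0.9B$ at clock time $r+2$. It is
then at least $0.9e^{3-o(1)}B\ge17B$ at clock time $r+3$. The true value of $u$
is smaller by $2\sum\beta_1^n\in[0,7B]$. Thus
\[
10B\le u(r+3)\le e^{10}B .
\]

\emph{Step 3 (Growth under full communication).} On $[r+3,r']$ the recursion
\eqref{eq:sync} holds. As long as $0\le u^n\le1$, it gives
\[
u^{n+1}\le(1+3a(n))u^n,\qquad u^{n+1}-B\ge(1+3a(n))(u^n-B).
\]
By the choice of $r'$ and since $\sum a(n)^2<\infty$, the product of the factors
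$1+3a(n)$ over this interval is $(1+o(1))e^{-11}/B$. Hence $u^n$ stays in
$[0,1]$, and $u(r')\in[e^{-11},1]$.

\emph{Step 4 (The second outage throws $u$ back).} On each of the next two
intervals, the view of an $x$-agent starts at the current value
$u_{\mathrm{old}}$ of $u$ and obeys
$v^{n+1}=v^n+a(n)\psi_{\mathrm a}(v^n)-\beta^n$. This is an Euler scheme for
$\dot v=\psi_{\mathrm a}(v)$ over a horizon $30+o(1)$, with steps $o(1)$ and
total perturbation $o(1)$. As $\psi_{\mathrm a}$ is bounded and Lipschitz, its
error is $o(1)$.

A solution started in $[e^{-11},7]$ reaches $[1,3]$ by time $11$, and at time
$30$ it is within $e^{-19}$ of $2$. So if $u_{\mathrm{old}}\in[e^{-11},7]$, each
$x_i$ moves by $2-u_{\mathrm{old}}$, up to an error of $e^{-19}+o(1)$. The new
value of $u$ is then within $0.1$ of $6-2u_{\mathrm{old}}$. Applying this twice
gives
\[
u(r'+30)\in[3.9,6.1],\qquad u(r'+60)\in[-6.3,-1.7].
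\]

\emph{Step 5 (Repetition).} Lemma~\ref{lem:calm} and the invariance of
$(-\infty,0]$ give $u(r_k)\in[-B(r_k),0]$ for the first $k$ with $Z_k=1$. By
Step~4 and \eqref{eq:sep}, the same argument carries this property from each
such $k$ to the next. Hence $u^n\le-1$ infinitely often, and
$\norm{\nabla F}\ge1$ at those times.
\end{proof}

\begin{remark}\label{rem:marginals}
Take a rate between the two thresholds, such as
$\overline\alpha(m)\asymp m^{1-p}$ for $p>1$ or
$\overline\alpha(m)\asymp(\log m\,\log\log m)^{-1}$ for $p=1$. In the example of
part (a), let an independent copy of $(Z_k)$ decide when the $x$-agents are
muted. The law of every single link process and of every single process
$(\tau_{ij}(n))_n$ is unchanged, and \eqref{eq:vanish} still fails. But now
$\aH\le\overline\alpha$, by Lemma~\ref{lem:windows} and conditioning on the
other copy. So the algorithm converges almost surely by
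Theorem~\ref{thm:main}(b). Consequently, Theorem~\ref{thm:main}(b) cannot be
derived from any condition on the laws of the individual AoI processes.
\end{remark}

\section{Conclusions and future work}\label{sec:conclusion}

For step sizes of order $n^{-1/p}$, $1\le p<2$, we have characterized the
$\alpha$-mixing rates that guarantee almost sure convergence of distributed SGD
on all SSC networks. When mixing is imposed link by link, the exact condition is
one power of $n$ weaker than \eqref{eq:old}, and it can be checked on pairwise
covariances. When mixing holds relative to the whole history, it is weaker by a
further logarithmic or iterated logarithmic factor.

The thresholds are worst-case statements over networks and objectives. Our
divergent networks are not stationary, and our objectives are not strongly
convex. We have not determined the thresholds within these smaller classes.
Rates of convergence between the two thresholds are another open question.

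\end{document}
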